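# The Min-Max Complexity of Intermittent Communication with Second- and Higher-Order Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex stochastic optimization on $M$ machines that make $K$ oracle queries each in each of $R$ rounds of communication. When the oracle supplies stochastic Hessian-vector products along with gradients, we determine the min-max error up to logarithmic factors, provided $R$ is at least polylogarithmic. In contrast to the first-order case, the gains from parallelism and from local computation can be obtained together, with no assumption on third derivatives. Full Hessian matrices and derivatives of higher order give no further improvement.

## 1 Introduction

For first-order methods, the complexity of stochastic convex optimization with intermittent communication is known. Suppose the objective is $H$-smooth, has a minimizer of norm at most $B$, and is accessed through stochastic gradients of variance $\sigma^2$. Woodworth et al. (2021) showed that the optimal error is, up to logarithms,

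$$
\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\min\left\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}}\right\}. \tag{1}
$$

The last term forces a choice. An optimal method either spends each round on one large minibatch or runs on a single machine.

As a way around this choice, they proposed stochastic Hessian-vector products, which cost about as much as gradients (Pearlmutter, 1994). They suggested that a distributed Newton method might beat (1) under an assumption such as self-concordance. Bullins et al. (2021) developed such a method for quasi-self-concordant objectives. For products with noise level $\rho$, their guarantee is, apart from logarithms and exponentially decaying terms,

$$
\frac{\sigma B}{\sqrt{MK}}+\frac{HB^2}{KR}+\frac{\rho B^2}{\sqrt K R}.
$$

Accelerated stochastic Newton methods (e.g., Agafonov et al., 2026) also need control of the third derivative. A separate line of work circumvents (1) by variance reduction, relying on smooth sample losses and repeated access to them (Lee et al., 2017; Wang et al., 2017; see also Dahan et al., 2026; Novoselov et al., 2026). This leaves open whether Hessian-vector products help for the general smooth objectives to which (1) applies, and what the optimal rate is.

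We answer both questions. With no further assumption on the objective, the min-max error is, up to logarithms,

$$
\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\min\left\{\frac{H_KB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}}\right\},
\qquad H_K:=\min\left\{H,\ \frac HK+\frac{\rho}{\sqrt K}\right\}. \tag{2}
$$

Local computation thus reduces the effective smoothness from $H$ to $H_K$, while all $M$ machines still contribute to the statistical term. For example, take $H=B=\sigma=1$ and $T=KR$ queries per machine. First-order methods need about $(MT)^{1/4}$ rounds to reach the error $1/\sqrt{MT}$. With Hessian-vector products, about $1+(\rho^2M)^{1/3}+\sqrt{M/T}$ rounds suffice, so the number of rounds no longer grows polynomially with $T$.

Our lower bound (Section 3) holds for all randomized algorithms, even if they see noisy derivative tensors of any order. Its term $H/K$ persists however accurate those derivatives are. The matching algorithm (Section 4) takes no Newton steps. It integrates Hessian-vector products to carry one accurate minibatch gradient to other points.

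In Section 5 we show that a Lipschitz Hessian removes the $H/K$ barrier. There, local computation improves on the $R^{-7/2}$ term of accelerated Newton methods by a factor of $K^{3/2}$.

## 2 Setting and Notation

The objective $F:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, satisfies $0\preceq\nabla^2F\preceq HI$, and has a minimizer $x^*$ with $\|x^*\|\le B$. We write $F^*=F(x^*)$.

A *Hessian-vector oracle* answers a query $(x,v)$, using fresh randomness, with vectors $g(x)$ and $h(x,v)$ such that

$$
\begin{aligned}
\mathbb E\,g(x)&=\nabla F(x), & \mathbb E\|g(x)-\nabla F(x)\|^2&\le\sigma^2,\\
\mathbb E\,h(x,v)&=\nabla^2F(x)v, & \mathbb E\|h(x,v)-\nabla^2F(x)v\|^2&\le\rho^2\|v\|^2 .
\end{aligned}
$$

For $q\ge2$, an *order-$q$ oracle* returns unbiased estimates of all of $\nabla F(x),\dots,\nabla^qF(x)$. Their mean squared errors in operator norm are at most $\sigma^2,\rho^2,\rho_3^2,\dots,\rho_q^2$. Such an oracle can simulate a Hessian-vector oracle.

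In an *intermittent communication algorithm*, each of $M$ machines makes $K$ sequential queries in each of $R$ rounds. A query may depend on random coins, on all answers from earlier rounds, and on the same machine's earlier answers in the current round. The output $\hat x$ may depend on all answers. The problem parameters are known.

We use $c,C$ for positive numerical constants and $\tilde O,\tilde\Omega$ to hide powers of $\log(MKR)$. The notation $\|X\|_{L^2}$ means $(\mathbb E\|X\|^2)^{1/2}$.

## 3 The Lower Bound

**Theorem 1.** *Fix $q\ge2$, positive $H,B,\sigma,\rho,\rho_3,\dots,\rho_q$, and integers $K,R\ge1$ and $M\ge2$. In every sufficiently large dimension, and for every intermittent communication algorithm, there are a $C^\infty$ objective as in Section 2 and an order-$q$ oracle such that*

$$
\mathbb EF(\hat x)-F^*\ge c\left(\frac{HB^2}{K^2R^2}+\min\left\{\frac{\sigma B}{\sqrt{MKR}},HB^2\right\}+\frac1{\log^2M}\min\left\{\frac{H_KB^2}{R^2},\frac{\sigma B}{\sqrt{KR}}\right\}\right).
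$$

*For fixed $q$, the required dimension is polynomial in the parameters and their reciprocals.*

**Proof Sketch.** We use a randomly rotated chain with links of the form $\psi_j(x_j-x_{j+1})$. Following Woodworth et al. (2021) and Arjevani et al. (2019a), the oracle shows the last link reached by a query only with probability $1/K$. The variance constraint on the Hessian then permits a link curvature of about $\rho/\sqrt K$.

That mechanism gives nothing as $\rho\to0$, so we also hide curvature in the function itself. We cut the domain of each link into small cells and give curvature of order $H$ to a random $1/K$ fraction of them. On a large scale, the link has curvature $H/K$. A derivative of order two or more detects this curvature only if the query lands in one of the chosen cells, which happens about once in $K$ tries. The gradient would reveal it, but the gradient is noisy.

Together, the two mechanisms give links of average curvature about $H_K$, of which the machines pass $O(\log M)$ per round. Appendix A contains the full proof.

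An elbow at order two, beyond which further derivatives stop helping, was previously found by Arjevani et al. (2020) for sequential non-convex optimization.

## 4 A Matching Upper Bound and an Optimal Algorithm

The algorithm rests on the identity

$$
\nabla F(x')-\nabla F(x)=\int_0^1\nabla^2F\big(x+s(x'-x)\big)(x'-x)\,ds. \tag{3}
$$

Sampling $s$ gives an unbiased estimate of a gradient difference, a device used by Shen et al. (2019); Arjevani et al. (2020) use a discretized version. Given a minibatch gradient at one point, a single machine can use (3) to estimate gradients elsewhere without incurring the noise $\sigma$ again. The minibatch error acts only as a fixed linear perturbation of $F$.

We use this to approximately solve the subproblem

$$
\min_{\|v\|\le r}\ F(y+v)+\tfrac\lambda2\|v\|^2. \tag{4}
$$

In $O(\log(KR))$ rounds we obtain a point $v$ and a multiplier $\lambda'\ge\lambda$ such that $\nabla F(y+v)+\lambda'v$ is about as small as the minibatch noise. The local steps are those of SVRG (Johnson and Zhang, 2013), except that $s$ in (3) is sampled mostly near the endpoints. This bounds the variance by the suboptimality and allows $\lambda$ to be as small as $\tilde O(H/K+\rho/\sqrt K)$.

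The outer loop starts at $x_0=z_0=0$. In iteration $t$, it solves (4) with $y=y_t:=(1-\tau)x_t+\tau z_t$ and $\lambda=\lambda_t$, obtaining $(v_t,\lambda_t')$. It then computes a minibatch gradient $\hat g_t$ at $y_t+v_t$ and sets

$$
\beta_t=\frac{\lambda_t}{\lambda_t'},\qquad
x_{t+1}=(1-\beta_t)x_t+\beta_t(y_t+v_t),\qquad
z_{t+1}=\Pi_B\Big(z_t-\frac{\beta_t}{\lambda_t\tau}\hat g_t\Big). \tag{5}
$$

Here $\Pi_B$ is projection onto the ball of radius $B$. This is an accelerated proximal extragradient method (Monteiro and Svaiter, 2013), with ball constraints as in Carmon et al. (2020) and damping as in Carmon et al. (2022). Appendix B gives the parameters and the analysis.

**Theorem 2.** *If $R\ge C\log^2(2KR)$, there is an intermittent communication algorithm with a Hessian-vector oracle such that, in every dimension,*

$$
\mathbb EF(\hat x)-F^*\le\tilde O\left(\frac{HB^2}{KR^2}+\frac{\rho B^2}{\sqrt KR^2}+\frac{\sigma B}{\sqrt{MKR}}\right).
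$$

Minibatch and single-machine accelerated SGD (Lan, 2012) have errors

$$
O\left(\frac{HB^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}\right)
\quad\text{and}\quad
O\left(\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{KR}}\right),
$$

and the output $0$ has error at most $HB^2/2$. Choosing the best of these three and Theorem 2 gives the following.

**Corollary 1.** *For $R\ge C\log^2(2KR)$ and sufficiently large dimension, the min-max error equals the smaller of (2) and $HB^2$, up to powers of $\log(MKR)$. This holds for Hessian-vector oracles and for order-$q$ oracles with any $q\ge2$ and any positive noise levels.*

The algorithm stores $O(1)$ vectors per machine and sends $O(1)$ vectors per machine per round. Only one machine uses Hessian-vector products.

## 5 Going Below the Lower Bound

### 5.1 Objectives with a Lipschitz Hessian

The term $H/K$ comes from a rapidly oscillating Hessian. If the Hessian is Lipschitz, the local machine can instead run an accelerated method and integrate (3) along its own trajectory.

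**Theorem 3.** *Suppose also that $\nabla^2F$ is $Q$-Lipschitz in operator norm. If $R\ge C\log^2(2KR)$, there is an algorithm with a Hessian-vector oracle such that*

$$
\mathbb EF(\hat x)-F^*\le\tilde O\left(\frac{HB^2}{K^2R^2}+\frac{\rho B^2}{\sqrt KR^2}+\frac{QB^3}{K^{3/2}R^{7/2}}+\frac{\sigma B}{\sqrt{MKR}}\right).
$$

For comparison, the optimal dependence on $Q$ with one exact second-order query per round is $QB^3/R^{7/2}$ (Arjevani et al., 2019b).

Call an algorithm *zero-respecting* if its queries $x,v$ and its output are supported on coordinates that appear in the answers available to it. Our algorithms have this property.

**Theorem 4.** *Let $H,B,\sigma,\rho,Q>0$ and $M\ge2$. For every zero-respecting algorithm, there are an objective as in Section 2 with a $Q$-Lipschitz Hessian and a Hessian-vector oracle on which the expected error is*

$$
\tilde\Omega\left(\frac{HB^2}{K^2R^2}+\min\left\{\frac{\sigma B}{\sqrt{MKR}},HB^2\right\}+\min\left\{\frac{\Lambda B^2}{R^2},\frac{\sigma B}{\sqrt{KR}}\right\}\right),
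$$

*where*

$$
\Lambda=\min\left\{H,\frac\rho{\sqrt K},\frac{\sqrt{Q\sigma}}{K^{1/4}}\right\}+\min\left\{\frac HK,\frac{QB}{K^2R^{3/2}}\right\}.
$$

Together with the baselines above, Theorems 3 and 4 match up to logarithms whenever

$$
\frac{QB}{KR^{3/2}}\le\rho\le\sqrt{Q\sigma}\,K^{1/4}.
$$

For fixed positive parameters, this holds for all large $K$. For smaller $\rho$, our bounds can differ by a factor of up to $\sqrt K$, and we do not know the correct exponent of $K$ in the $Q$ term.

### 5.2 Statistical Learning with Convex Losses

Let $F=\mathbb E f(\cdot;z)$, where each loss is convex, twice continuously differentiable and $H$-smooth. Let $h(x,v)=\nabla^2f(x;z)v$. Then

$$
\mathbb E\|h(x,v)\|^2\le H\langle v,\nabla^2F(x)v\rangle .
$$

The proof of Theorem 2 uses the noise in $h$ only through inequality (10) below, which now holds with $\rho=0$. The error is therefore

$$
\tilde O\left(\frac{HB^2}{KR^2}+\frac{\sigma B}{\sqrt{MKR}}\right),
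$$

with every sample accessed once. When $H=B=\sigma=1$ and $M\le KR$, polylogarithmically many rounds give the statistical rate up to logarithms.

## Appendix A: Proof of Theorem 1

### A.1 The objective

Fix an even integer $N\ge2$, a probability $p\in(0,1]$, heights $a>0$ and $b\ge0$, and $0<\alpha\le1/(200N^{3/2})$. Put

$$
\gamma=\frac{B}{3N^{3/2}},\qquad L=(ap+b)\gamma .
$$

Divide $[\gamma,2\gamma]$ into $\nu=3\lceil C\log(2N)/p\rceil$ equal open cells. For each $j\le N$, mark each cell independently with probability $p$, and let $S_j$ be the union of the marked cells.

Let $\psi_j$ vanish on $(-\infty,\gamma]$, and let $\psi_j''$ be the sum of two $C^\infty$ functions:

- The first has a bump in each marked cell. Each bump is a rescaled copy of one fixed shape, with values in $[0,a]$, compact support inside the cell, and average $a/2$ over the cell.
- The second is a plateau. It rises from $0$ to $b$ within a compact subset of the first marked cell and returns to $0$ within a compact subset of the last. It is zero if fewer than two cells are marked.

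Near any point outside $S_j$, the function $\psi_j''$ is constant and equal to $0$ or $b$.

Call the marks *regular* if, for every $j$, each third of $[\gamma,2\gamma]$ contains between $\nu p/6$ and $2\nu p/3$ marked cells. By the Chernoff and union bounds, this has probability at least $7/8$. For regular marks,

$$
L/4\le\textstyle\int\psi_j''\le L .
$$

Consequently, $\varphi_j(t):=\psi_j(t)-Lt/8$ satisfies $|\varphi_j'|\le L$ and is nonnegative for $t\le0$. It attains its minimum at some $t_j^*\in[\gamma,2\gamma]$, with $\varphi_j(t_j^*)\le-L\gamma/8$.

As in Woodworth and Srebro (2016), let $u_1,\dots,u_N$ be a uniformly random orthonormal system in $\mathbb R^d$. Write $x_j=\langle u_j,x\rangle$ and $x_{N+1}=0$. Define

$$
s(x)=\alpha\sqrt{B^2+\|x\|^2},\qquad
\theta_j(x)=x_j-x_{j+1}-s(x),\qquad
\Psi_j=\psi_j\circ\theta_j,
$$

and

$$
F(x)=\sum_{j=1}^N\varphi_j(\theta_j(x))+NLs(x)
=\sum_{j=1}^N\Psi_j(x)-\frac L8x_1+\frac98NLs(x). \tag{6}
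$$

Let $\operatorname{prog}(x)=\max\{j:|x_j|>\alpha\|x\|/2\}$, with value $0$ if there is no such $j$. For $j>\operatorname{prog}(x)$ we have $\theta_j(x)<0$, so $\Psi_j$ vanishes near $x$. Because of the shift $s(x)$, this holds for queries of any norm.

**Lemma 1.** *For regular marks, $F$ is convex, is $10(a+b)$-smooth, and has a minimizer of norm at most $B$. If $\operatorname{prog}(x)\le N/2$, then*

$$
F(x)-F^*\ge\frac{(ap+b)B^2}{288N^2}.
$$

*Proof.* The Hessian is

$$
\nabla^2F=\sum_j\psi_j''(\theta_j)\nabla\theta_j\nabla\theta_j^\top+\sum_j\big(L-\varphi_j'(\theta_j)\big)\nabla^2s\succeq0 .
$$

For a unit vector $w$, we have $\sum_j\langle\nabla\theta_j,w\rangle^2\le(2+\alpha\sqrt N)^2\le9$. Also $\nabla^2s\preceq(\alpha/B)I$. Hence

$$
\|\nabla^2F\|\le9(a+b)+2NL\alpha/B\le10(a+b).
$$

For $\delta\in[0,\gamma]$, let $x(\delta)$ be the point in the span of the $u_j$ with $x_j-x_{j+1}=t_j^*+\delta$ for all $j$. Its norm is at most $3\gamma N^{3/2}=B$, so $0<s(x(\delta))\le\gamma/32$. By continuity, some $\delta$ satisfies $s(x(\delta))=\delta$. Call the corresponding point $\tilde x$.

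This point minimizes every $\varphi_j\circ\theta_j$ simultaneously. Since $s$ increases with the norm, $F(x)>F(\tilde x)$ whenever $\|x\|>\|\tilde x\|$. Thus $F$ has a minimizer of norm at most $B$.

If $\operatorname{prog}(x)\le N/2$, then $\varphi_j(\theta_j(x))\ge0$ for all $j>N/2$. Therefore

$$
F(x)-F(\tilde x)\ge\frac N2\cdot\frac{L\gamma}8-\frac{NL\gamma}{32}=\frac{NL\gamma}{32},
$$

which is the stated bound. ∎

### A.2 The oracle

On a query $x$, draw $\zeta\sim\operatorname{Bernoulli}(p)$ and set $j=\operatorname{prog}(x)$. For $k=1,\dots,q$, return

$$
\nabla^kF(x)+\Big(\frac\zeta p-1\Big)\mathbf 1\{\theta_j(x)\notin S_j\}\,\nabla^k\Psi_j(x), \tag{7}
$$

omitting the second term if $j=0$. This is unbiased. Its mean squared error is zero if $\theta_j(x)\in S_j$, and is $\frac{1-p}p\|\nabla^k\Psi_j(x)\|^2$ otherwise.

In the latter case, $\psi_j$ is locally a polynomial of degree at most two. For $i\ge2$ we have $\|\nabla^i\theta_j\|\le C_i\alpha B^{1-i}$, with $C_i$ depending only on $i$. For regular marks, the chain rule therefore gives

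$$
\|\nabla\Psi_j\|\le2L,\qquad
\|\nabla^2\Psi_j\|\le4b+\frac{\alpha L}B,\qquad
\|\nabla^k\Psi_j\|\le\frac{C_k'\,\alpha(b+L/B)}{B^{k-2}}\quad(k\ge3). \tag{8}
$$

**Lemma 2.** *Let $d\ge N+C\alpha^{-2}(MKR+\log N)$. Suppose that either*

1. *$p=1/K$ and $N\ge2+16R(3+\log_2M)$, or*
2. *$p=1$ and $N\ge2KR+2$.*

*Then any algorithm using (7) has $\operatorname{prog}(\hat x)\le N/2$ with probability at least $3/4$, taken over the instance, the oracle and the algorithm.*

*Proof.* We define a *truncated run* of the algorithm and show that it agrees with the real run with high probability.

Each machine has a counter, initially $1$. When a machine with counter $n\le N$ queries $x$, its counter increases by one if $\zeta=1$ or $\theta_n(x)\in S_n$. Otherwise the counter is unchanged, and it never exceeds $N+1$. At each communication, all counters are raised to their maximum.

Let $n'$ be the counter just after a query made with counter $n$. The truncated answer is (7) with two changes: $\psi_i$ is replaced by $0$ for $i\ge n'$, and $\operatorname{prog}$ is computed using only indices at most $n$. By (6), this answer depends on the instance only through $u_i$ for $i\le n'$ and the marks of links $i<n'$.

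Call a query *good* if $\operatorname{prog}(x)\le n$. We treat the output as a query made with the final counter.

*Good queries receive their true answers.* For a good query, all $\Psi_i$ with $i>n$ vanish near $x$. This settles the case in which the counter increases or already equals $N+1$. In the remaining case, $\zeta=0$ and $\theta_n(x)\notin S_n$. If $\operatorname{prog}(x)<n$, then $\Psi_n$ also vanishes near $x$. If $\operatorname{prog}(x)=n$, then the second term of (7) cancels the contribution of $\Psi_n$.

*All queries are good with probability at least $7/8$.* Fix the marks, the coins $\zeta$, and the algorithm's coins. Also fix a script in $\{0,1\}^{MKR}$, and let it dictate which queries increase the counters.

In this scripted run, a query $x$ made with counter $n$ is a function of $u_1,\dots,u_n$. Given these vectors, each $u_i$ with $i>n$ is uniform on the unit sphere of their orthogonal complement. Hence

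$$
\mathbb P\big(|x_i|>\alpha\|x\|/2\big)\le2e^{-(d-N)\alpha^2/8}.
$$

Take a union bound over all scripts, queries and indices. With probability at least $7/8$, every query in every scripted run is good. The truncated run is one of the scripted runs, so on this event it coincides with the real run.

*The counters stay small.* In case 2, they never exceed $KR+1\le N/2$.

In case 1, fix the $u_i$ and the algorithm's coins. Consider a machine with counter $n$ in the truncated run. Condition on all earlier rounds and on this machine's earlier queries in the current round.

Nothing has been exposed about the marks of links beyond $n$. All that has been exposed about link $n$ is that certain cells are unmarked, since hitting a marked cell would have raised the counter above $n$. The remaining cells are still marked independently with probability $p$. The next query therefore increases the counter with conditional probability at most $2p$.

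Let $A_m$ be the number of increases on machine $m$ in a given round. Then $\mathbb E2^{A_m}\le(1+2/K)^K\le e^2$. Jensen's inequality gives

$$
\mathbb E\max_mA_m\le\log_2\sum_m\mathbb E2^{A_m}\le\log_2M+3,
$$

without any independence between machines. Summing over rounds and applying Markov's inequality, the final counter is at most $1+8R(3+\log_2M)\le N/2$ with probability at least $7/8$. ∎

### A.3 Choosing the parameters

With probability at least $5/8$, the marks are regular and $\operatorname{prog}(\hat x)\le N/2$. By averaging and Lemma 1, some fixed regular instance has expected error at least

$$
c\,(ap+b)B^2/N^2 .
$$

For the first term of Theorem 1, take $p=1$, $N=2KR+2$, $a=H/10$ and $b=0$. The oracle is then exact.

For the third term, take $p=1/K$ and the smallest even $N$ allowed in case 1, so $N=\Theta(R\log M)$. Set

$$
a=\frac{\omega H}{20},\qquad b=\omega\min\left\{\frac H{20},\frac{\rho}{8\sqrt K}\right\},
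$$

where $\omega\in(0,1]$ is the largest value for which $L\le\sigma/(2\sqrt K)$. By (8), all variance constraints hold for a sufficiently small, inverse polynomial $\alpha$. Moreover,

$$
ap+b\ge c\min\left\{H_K,\ \frac{\sigma N^{3/2}}{B\sqrt K}\right\}.
$$

The error is thus at least $c\min\{H_KB^2/N^2,\ \sigma B/\sqrt{KN}\}$.

For the second term, use the standard pair $F_\pm(x)=\frac\mu2\|x\mp Bu\|^2$, where $u$ is a fixed unit vector and

$$
\mu=\min\left\{H,\frac{\sigma}{2B\sqrt{MKR}}\right\}.
$$

Add Gaussian noise of variance $\sigma^2$ along $u$ to the gradient. Higher derivatives are identical for the two functions. The Kullback–Leibler divergence between the two transcripts is at most $2MKR\mu^2B^2/\sigma^2\le1/2$. By Pinsker's inequality, for one of the functions $\langle\hat x,u\rangle$ fails to have the correct sign with probability at least $1/4$. Its expected error is at least $\mu B^2/8$.

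Taking the hardest of the three instances proves Theorem 1. ∎

## Appendix B: Proofs of Theorems 2 and 3

If $K$ is bounded by a numerical constant, both theorems follow from minibatch accelerated SGD. We therefore assume that $K$ exceeds a sufficiently large constant. Put $\ell=\ln K$ and $\bar\sigma^2=\sigma^2/(MK)$.

### B.1 One round of local computation

Fix $y$, $r$ and $\lambda$ in (4), and let $\bar H=H+\lambda$. For $e\in\mathbb R^d$ and $\|v\|\le r$, define

$$
\Phi_e(v)=F(y+v)+\langle e,v\rangle+\tfrac\lambda2\|v\|^2,\qquad
\Gamma_e(v)=\Phi_e(v)-\Phi_e(v_e),
$$

where $v_e$ minimizes $\Phi_e$ on the ball of radius $r$. We have

$$
\tfrac\lambda2\|v-v_e\|^2\le\Gamma_e(v),\qquad
\Gamma_{e'}(v)\le2\Gamma_e(v)+\frac{\|e'-e\|^2}\lambda. \tag{9}
$$

The first inequality is strong convexity. For the second, write

$$
\Gamma_{e'}(v)=\Gamma_e(v)-\Gamma_e(v_{e'})+\langle e'-e,v-v_e\rangle+\langle e'-e,v_e-v_{e'}\rangle,
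$$

and apply Young's inequality and the first bound to each inner product.

A *state* is a pair $(v,G)$ with $\|v\|\le r$, where $G$ is an estimate of $\nabla F(y+v)$. Its *error* is $e=G-\nabla F(y+v)$. Although $e$ is unknown, (3) provides unbiased estimates of

$$
\nabla\Phi_e(w)=G+\big[\nabla F(y+w)-\nabla F(y+v)\big]+\lambda w .
$$

An *epoch* is a procedure that uses at most $K$ queries on one machine. It maps any state $(v,G)$ with error $e$ to a state $(v',G')$ with error $e'$ such that

$$
\mathbb E\,\Gamma_e(v')\le\tfrac18\Gamma_e(v),\qquad
\mathbb E\|e'-e\|^2\le\tfrac\lambda8\Gamma_e(v).
$$

**Lemma 3.** *An epoch exists if $\lambda\ge C\ell\,(H/K+\rho/\sqrt K)$.*

*Proof.* Since $0\preceq\nabla^2F\preceq HI$,

$$
\mathbb E\|h(x,u)\|^2\le H\langle u,\nabla^2F(x)u\rangle+\rho^2\|u\|^2. \tag{10}
$$

Let $m(s)=\min\{s,1-s\}$ and $Z=2\ln(1+K/2)\le2\ell$. Then

$$
\pi(s)=\frac1{Z\,(m(s)+1/K)}
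$$

is a probability density on $[0,1]$. For $\|w\|\le r$, put $u=w-v$, draw $s\sim\pi$, and set

$$
\Delta(w)=\frac{h(y+v+su,u)}{\pi(s)}.
$$

By (3), $\Delta(w)$ is unbiased for $\nabla F(y+w)-\nabla F(y+v)$.

Let $f(s)=F(y+v+su)$. Integration by parts gives

$$
\mathcal J:=\int_0^1m(s)f''(s)\,ds=f(0)+f(1)-2f(\tfrac12).
$$

The midpoint of $v$ and $w$ is feasible, so

$$
\mathcal J+\tfrac\lambda4\|u\|^2=\Phi_e(v)+\Phi_e(w)-2\Phi_e\big(\tfrac{v+w}2\big)\le\Gamma_e(v)+\Gamma_e(w).
$$

Using (10) and $f''\le H\|u\|^2$, we obtain

$$
\mathbb E\|\Delta(w)\|^2\le Z\Big(H\mathcal J+\big(\tfrac{H^2}K+\rho^2\big)\|u\|^2\Big)\le V\big(\Gamma_e(v)+\Gamma_e(w)\big), \tag{11}
$$

where $V=Z\big(H+4(H^2/K+\rho^2)/\lambda\big)$.

Let $n=\lfloor K/2\rfloor$ and $\eta=32/(n\lambda)$. For sufficiently large $C$ and $K$, we have $\eta V\le1/64$ and $\eta\bar H\le1/2$. Starting from $w_0=v$, take $n$ steps

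$$
w_{k+1}=\Pi_r\big(w_k-\eta(G+\Delta(w_k)+\lambda w_k)\big).
$$

Let $\varepsilon_k$ be the conditionally centered error of $\Delta(w_k)$. Smoothness and the optimality condition for the projection give

$$
\Gamma_e(w_{k+1})\le\frac{\|w_k-v_e\|^2-\|w_{k+1}-v_e\|^2}{2\eta}+\langle\varepsilon_k,v_e-w_k\rangle+\eta\|\varepsilon_k\|^2 .
$$

Put $A=\frac1n\sum_{k=1}^n\mathbb E\,\Gamma_e(w_k)$. Summing and using (9) and (11) yields

$$
A\le\tfrac1{32}\Gamma_e(v)+\tfrac1{64}\big(2\Gamma_e(v)+A\big),
$$

so $A\le\Gamma_e(v)/8$. By convexity, $v'=\frac1n\sum_{k=1}^nw_k$ meets the first requirement.

Let $G'$ be $G$ plus the average of $n$ fresh copies of $\Delta(v')$. By (11),

$$
\mathbb E\|e'-e\|^2\le\frac{2V\,\Gamma_e(v)}n\le\tfrac\lambda8\Gamma_e(v). \qquad ∎
$$

**Lemma 4.** *If $\nabla^2F$ is $Q$-Lipschitz, an epoch exists whenever*

$$
\lambda\ge C\left(\frac H{K^2}+\frac{\ell\rho}{\sqrt K}+\frac{\ell^2Qr}{K^{3/2}}\right).
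$$

*Proof.* Let $n=\lceil8\sqrt{\bar H/\lambda}\,\rceil\le K/2$ and $\omega_k=2/(k+2)$. Run accelerated gradient descent in the form of Tseng (2008). Starting from $a_0=b_0=v$, for $0\le k<n$ set

$$
\begin{aligned}
w_k&=(1-\omega_k)a_k+\omega_kb_k,\\
b_{k+1}&=\Pi_r\Big(b_k-\frac{G_k+\lambda w_k}{\omega_k\bar H}\Big),\\
a_{k+1}&=(1-\omega_k)a_k+\omega_kb_{k+1}.
\end{aligned}
$$

Put $w_n=a_n$ and $G_0=G$. To obtain $G_{k+1}$, cut the segment from $y+w_k$ to $y+w_{k+1}$ into $m_k=\lceil\omega_kK/(4\ell)\rceil$ equal pieces. Query $h$ at a uniform point of each piece, with vector $u=(w_{k+1}-w_k)/m_k$, and add the answers to $G_k$. Since $\sum_k\omega_k\le2\ell$, this uses at most $K/2+n\le K$ queries. Return $(w_n,G_n)$.

By (3), $\varepsilon_k=G_k-\nabla F(y+w_k)-e$ is a martingale starting at zero. Let $D=\max_k\|b_k-v_e\|_{L^2}$ and $D_0=\|v-v_e\|$. The updates give

$$
a_{k+1}-w_k=\omega_k(b_{k+1}-b_k),\qquad
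\|w_{k+1}-a_{k+1}\|\le\omega_k\|b_{k+1}-a_{k+1}\|.
$$

Each $a_k$ is a fixed convex combination of the $b_i$. Hence $\|w_{k+1}-w_k\|\le4\omega_kr$ always, and $\|w_{k+1}-w_k\|_{L^2}\le4\omega_kD$.

In particular, every piece has length $\|u\|\le16\ell r/K$. Its estimate has variance at most

$$
\rho^2\|u\|^2+Q^2\|u\|^4\le\tilde\rho^2\|u\|^2,\qquad \tilde\rho:=\rho+16\ell Qr/K .
$$

For a sufficiently large $C$, it follows that

$$
\max_k\mathbb E\|\varepsilon_k\|^2\le\tilde\rho^2\sum_k\frac{16\omega_k^2D^2}{m_k}\le\frac{128\ell^2\tilde\rho^2D^2}K\le\Big(\frac{\lambda D}{324}\Big)^2. \tag{12}
$$

Smoothness, convexity and the optimality condition for the projection give

$$
\frac{\Gamma_e(a_{k+1})}{\omega_k^2}+\frac{\bar H}2\|b_{k+1}-v_e\|^2
\le\frac{(1-\omega_k)\Gamma_e(a_k)}{\omega_k^2}+\frac{\bar H}2\|b_k-v_e\|^2+\frac{\langle\varepsilon_k,v_e-b_{k+1}\rangle}{\omega_k}.
$$

These inequalities telescope, because $\omega_0=1$ and $(1-\omega_k)/\omega_k^2\le1/\omega_{k-1}^2$. Also $\sum_k1/\omega_k\le n^2\le81\bar H/\lambda$. By (12) and Cauchy–Schwarz, the last terms contribute at most $\bar HD^2/4$ in expectation.

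Therefore $D^2\le D_0^2+D^2/2$, so $D^2\le2D_0^2$. It follows that

$$
\mathbb E\,\Gamma_e(a_n)\le\frac{4\bar HD_0^2}{n^2}\le\frac{\lambda D_0^2}{16}\le\tfrac18\Gamma_e(v).
$$

Finally, $e'-e=\varepsilon_n$, so (12) and (9) give the second requirement. ∎

### B.2 Solving the subproblem

**Lemma 5.** *Suppose an epoch exists and $2^J\ge\bar H/\lambda$. In $3J+1$ rounds, the machines can find $\|v\|\le r$ and $\lambda'\ge\lambda$ such that either $\lambda'=\lambda$ or $\|v\|=r$, and*

$$
\mathbb E\|\nabla F(y+v)+\lambda'v\|^2\le128\,U,\qquad U:=\bar\sigma^2+2^{-J}\|\nabla F(y)\|^2 .
$$

*Proof.* A *refresh* spends one round replacing $G$ by a minibatch gradient of size $MK$ at the current point. Afterwards, $\mathbb E\|e\|^2\le\bar\sigma^2$.

Start at $v=0$, where $\Gamma_0(0)\le\|\nabla F(y)\|^2/(2\lambda)$. Repeat a refresh followed by an epoch $J$ times. Applying (9) before and after an epoch shows that one repetition gives

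$$
\mathbb E\,\Gamma_0(v')\le\tfrac12\mathbb E\,\Gamma_0(v)+\frac{5\bar\sigma^2}{4\lambda}.
$$

After these repetitions and one more refresh, $\mathbb E\,\Gamma_e(v)\le6U/\lambda$.

Now run $J$ epochs without refreshing. By (9), each at least halves the expected value of $\Gamma_e(v)$, measured with the current error $e$. The final state $(w,G)$ therefore satisfies

$$
\mathbb E\,\Gamma_e(w)\le\frac{6U}{2^J\lambda},\qquad
\|e\|_{L^2}\le\bar\sigma+\sum_{i\ge0}\sqrt{\tfrac34\,2^{-i}U}\le4\sqrt U .
$$

Take one projected gradient step $v=\Pi_r\big(w-(G+\lambda w)/\bar H\big)$. Then

$$
\bar H(w-v)-(G+\lambda w)=\mu v
$$

for some $\mu\ge0$, with $\mu=0$ unless $\|v\|=r$. Set $\lambda'=\lambda+\mu$. Since $G+\lambda w=\nabla\Phi_e(w)$,

$$
\nabla F(y+v)+\lambda'v=\nabla\Phi_e(v)-\nabla\Phi_e(w)+\bar H(w-v)-e .
$$

The descent inequality gives $\frac{\bar H}2\|w-v\|^2\le\Gamma_e(w)$. The squared norm of the last display is thus at most $2\|e\|^2+16\bar H\,\Gamma_e(w)$. Its expectation is at most $32U+96U$. ∎

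### B.3 The outer loop

Set

$$
J=\lceil4\log_2(KR)\rceil,\qquad
n=\Big\lfloor\frac R{3J+2}\Big\rfloor,\qquad
\tau=\frac{6\ln(KR)}n,\qquad
r=\sqrt{8\tau^3}\,B .
$$

The assumption on $R$ ensures $1/R\le\tau\le1$. Let $\lambda_{\rm loc}$ be the threshold of Lemma 3 for Theorem 2, or that of Lemma 4 for Theorem 3. In both cases $\lambda_{\rm loc}\ge H/K^2$. Define

$$
\underline\lambda=\lambda_{\rm loc}+\bar\sigma/r,\qquad
\lambda_t=\underline\lambda\,(1-\tau/3)^{t-n}.
$$

Run $n$ iterations of (5), using Lemma 5, and output $x_n$. This takes at most $R$ rounds.

**Lemma 6.** *The output satisfies $\mathbb EF(x_n)-F^*\le C\ln(KR)\,\underline\lambda\,\tau^2B^2$.*

*Proof.* Write

$$
g_t=\nabla F(y_t+v_t),\qquad \xi_t=\hat g_t-g_t,\qquad \delta_t=\hat g_t+\lambda_t'v_t .
$$

We have $x_{t+1}=(1-\beta_t\tau)x_t+\beta_t\tau(z_t+v_t/\tau)$ and $r/\tau\le3B$. By induction $\|x_t\|\le4B$, so $\|\nabla F(y_t)\|\le5HB$. Lemma 5 and the choice of $J$ then give

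$$
\mathbb E\|\delta_t\|^2\le C\underline\lambda^2r^2 .
$$

Let $\Delta_t=F(x_t)-F^*$. Applying convexity at $y_t+v_t$, and then along the segment defining $x_{t+1}$, gives

$$
\Delta_{t+1}\le(1-\beta_t\tau)\Delta_t+\beta_t\langle g_t,v_t+\tau(z_t-x^*)\rangle .
$$

The update of $z_t$ gives

$$
\beta_t\tau\langle\hat g_t,z_t-x^*\rangle\le\frac{\lambda_t\tau^2}2\big(\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2\big)+\frac{\beta_t^2\|\hat g_t\|^2}{2\lambda_t}.
$$

Since $\beta_t\lambda_t'=\lambda_t$, completing the square gives

$$
\beta_t\langle\hat g_t,v_t\rangle+\frac{\beta_t^2\|\hat g_t\|^2}{2\lambda_t}=\frac{\beta_t^2\|\delta_t\|^2}{2\lambda_t}-\frac{\lambda_t}2\|v_t\|^2 .
$$

Define

$$
P_t=\Delta_t+\frac{\lambda_t\tau^2}2\|z_t-x^*\|^2,\qquad
\chi_t=\frac{\|\delta_t\|^2}{2\underline\lambda}-\beta_t\langle\xi_t,v_t+\tau(z_t-x^*)\rangle .
$$

As $\lambda_t$ decreases, the three displays imply

$$
P_{t+1}\le P_t-\beta_t\tau\Delta_t-\tfrac{\lambda_t}2\|v_t\|^2+\chi_t .
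$$

Let $\epsilon_t=2\lambda_t\tau^2B^2$, so that $\Delta_t\ge P_t-\epsilon_t$. Either $\beta_t=1$, or $\|v_t\|=r$ and $\frac{\lambda_t}2\|v_t\|^2=2\tau\epsilon_t$. In both cases,

$$
P_{t+1}\le P_t-\tau\min\{P_t-\epsilon_t,\ 2\epsilon_t\}+\chi_t. \tag{13}
$$

Put $W_0=0$ and $W_{t+1}=\max\{W_t+\chi_t,0\}$. We claim that $P_t\le3\epsilon_t+W_t$ for all $t$. For $t=0$, this follows from $\lambda_0\ge\underline\lambda(KR)^2\ge H/\tau^2$. The right side of (13) is nondecreasing in $P_t$, so inductively

$$
P_{t+1}\le(3-2\tau)\epsilon_t+W_t+\chi_t\le3\epsilon_{t+1}+W_{t+1}.
$$

It remains to bound $W_n=\max_{0\le s\le n}\sum_{s\le t<n}\chi_t$. The inner-product terms in $\chi_t$ are martingale differences with $L^2$ norm at most $5\tau B\bar\sigma$. Doob's inequality and $\bar\sigma\le\underline\lambda r$ give

$$
\mathbb EW_n\le Cn\underline\lambda r^2+20\sqrt n\,\tau B\bar\sigma\le C\big(n\tau+\sqrt{n\tau}\big)\underline\lambda\tau^2B^2 .
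$$

Since $n\tau=6\ln(KR)$ and $\Delta_n\le3\epsilon_n+W_n$, the lemma follows. ∎

We have $\tau=\tilde O(1/R)$ and $r=\tilde O(B/R^{3/2})$. Lemma 6 therefore bounds the error by

$$
\tilde O\left(\frac{\lambda_{\rm loc}B^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}\right).
$$

Substituting the threshold of Lemma 3 proves Theorem 2. Substituting that of Lemma 4 proves Theorem 3. ∎

## Appendix C: Proof of Theorem 4

The statistical term follows from the quadratic pair in Appendix A.3. The other terms use three instances. Throughout, $\gamma=B/(3N^{3/2})$.

The first two instances are chains in the standard coordinates, of the type used by Woodworth et al. (2021). For an even convex $\psi$ with $\psi(0)=0$ and $\psi''\le b$, put $x_{N+1}=0$ and

$$
F(x)=\sum_{j=1}^N\big[\psi(x_j-x_{j+1})-\psi'(\gamma)(x_j-x_{j+1})\big].
$$

This function is $4b$-smooth. It is minimized at the point whose consecutive differences all equal $\gamma$, which has norm at most $B$. Any $x$ supported on the first $N/2$ coordinates satisfies

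$$
F(x)-F^*\ge\frac N2\big(\gamma\psi'(\gamma)-\psi(\gamma)\big)=\frac N2\int_0^\gamma t\,\psi''(t)\,dt. \tag{14}
$$

**The term $HB^2/(K^2R^2)$.** Take $\psi(t)=Ht^2/8$, $N=2KR+2$, and an exact oracle. Each query extends the available support by at most one coordinate, so (14) gives the bound.

**The first part of $\Lambda$.** Take the smallest even $N$ allowed in case 1 of Lemma 2, and set

$$
b=\min\left\{\frac H4,\ \frac\rho{2\sqrt K},\ \frac{\sqrt{Q\sigma}}{4K^{1/4}},\ \frac\sigma{\gamma\sqrt{2K}}\right\},\qquad
w=\frac\sigma{b\sqrt{2K}}\ge\gamma .
$$

Let $\psi(t)=bw^2\ln\cosh(t/w)$. Then $|\psi'|\le bw$, $\psi''\le b$, and $|\psi'''|\le2\psi''/w$. The Hessian of $F$ is therefore Lipschitz with constant at most

$$
\frac{8\sqrt2\,b}w=\frac{16b^2\sqrt K}\sigma\le Q .
$$

On a query $(x,v)$, let $j$ be the largest index in the support of $x$ or $v$. The oracle multiplies the contribution of $\psi(x_j-x_{j+1})$ to both answers by $K\zeta$, where $\zeta\sim\operatorname{Bernoulli}(1/K)$. It answers exactly if $x=v=0$. The answers are unbiased, with variances at most

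$$
2Kb^2w^2=\sigma^2\qquad\text{and}\qquad4Kb^2\|v\|^2\le\rho^2\|v\|^2 .
$$

Beyond the first coordinate, the support grows only when $\zeta=1$, and then by one coordinate. By the last step of the proof of Lemma 2, the output is supported on the first $N/2$ coordinates with probability at least $7/8$. Since $\psi''\ge b/\cosh^2(1)$ on $[0,\gamma]$, inequality (14) gives expected error at least $cbB^2/N^2$, as required.

**The second part of $\Lambda$.** Use the instance of Appendix A with the same $N$, with $p=1/K$, and with $b=0$. Then $|\psi_j'''|\le Ca\nu/\gamma$.

For a unit vector $u$, we have $\sum_j|\langle\nabla\theta_j,u\rangle|^3\le27$. Every other term in $\nabla^3F$ contains a derivative of $s$ of order at least two, and so tends to zero uniformly as $\alpha\to0$. For sufficiently small $\alpha$, it follows that $\|\nabla^3F\|\le Ca\nu/\gamma$.

Choose

$$
a=c\min\left\{H,\ \frac{Q\gamma}\nu,\ \frac{\sigma\sqrt K}\gamma\right\}.
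$$

By Lemma 1 and (8), all smoothness and variance constraints hold when $\alpha$ is small enough. Since $\nu=O(K\log(2N))$, Lemmas 1 and 2 give expected error at least

$$
\frac{c\,aB^2}{KN^2}=\tilde\Omega\left(\min\left\{\frac{HB^2}{KR^2},\ \frac{QB^3}{K^2R^{7/2}},\ \frac{\sigma B}{\sqrt{KR}}\right\}\right).
$$

Taking the hardest of these instances proves Theorem 4. ∎
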